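\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[A short proof for distributed alternating gradient descent]{A short convergence proof for distributed alternating gradient descent on convex semi-infinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aravind, Chatterjee and Cherukuri proposed a first-order method for convex semi-infinite programs over a time-varying network. Their main theorem bounds the length of its inner loop by a constant, and the suboptimality and infeasibility after $K$ rounds by $O(1/\sqrt K)$. We give a short, self-contained proof of this theorem. Averaging lowers the total squared distance of the nodes to an optimizer, and this decrease pays for their disagreement. No convergence result for consensus or for products of stochastic matrices is therefore needed. The proof uses only convexity, the Cauchy--Schwarz inequality and the basic property of projections, and it improves the dependence of the bound on the network. The printed statement needs three corrections, and examples show that it is false without each of them.
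\end{abstract}

\maketitle

\section{Introduction}

A convex semi-infinite program (SIP) asks for the minimum of a convex function under a possibly infinite family of convex inequalities. In the distributed version considered here, the objective is a sum with one term per node of a network, and every node knows the constraints. Projecting onto the feasible set is usually too expensive. Aravind, Chatterjee and Cherukuri~\cite{ACC} replace this projection by a few gradient steps on the most violated constraint, confined to a small ball. Their main result~\cite[Theorem~12]{ACC} says that a bounded number of such steps per round suffices, and that after $K$ rounds each node holds a point whose suboptimality and constraint violation are $O(1/\sqrt K)$. The aim of this article is to give a simpler proof of that result, for the same algorithm.

\subsection{Related works}
Other methods for distributed SIPs use cutting surfaces~\cite{CZBH} or sampled constraints~\cite{MFGP}. The method of~\cite{ACC} descends from the distributed subgradient method~\cite{NO,NOP} and from CoMirror descent~\cite{BBGT}. Its feasibility steps are those of Polyak~\cite{Pol}, which were alternated with objective steps in~\cite{Ned}.

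The only earlier proof of the theorem that we know is the one in~\cite{ACC}. It follows the usual plan~\cite{NO,NOP}, in which consensus is established first. One quotes the geometric convergence of products of the weight matrices, unrolls the iteration back to time~$1$, and inserts the resulting convolution into the subgradient inequality, which leaves double sums to estimate. Recent analyses of related methods also start from a contraction property of the network, and either unroll it~\cite{WYDW} or build a Lyapunov norm from it~\cite{Alg}.

Our tools for the network come from the proofs of such contraction properties. The exact decrease of a quadratic function under averaging is used in~\cite[Lemma~1]{NOOT} and~\cite[Lemma~2]{NL}. Nedi\'c and Liu~\cite[Lemma~3]{NL} bound this decrease from below by applying the Cauchy--Schwarz inequality along a path, a device familiar from Markov chains~\cite{DS}. Those papers treat consensus without an objective. Setting disagreement against the objective is also the idea behind the penalty interpretation of decentralized gradient descent on a fixed graph~\cite{YLY}.

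\subsection{Contributions}
We remove the consensus analysis from the proof. The subgradient inequality contains a nonnegative term, the decrease caused by averaging, which~\cite{ACC} discards. We keep it (Lemma~\ref{lem:energy}). A path through the iterates of a few consecutive rounds shows that such terms, together with the small local moves, dominate the squared disagreement (Lemma~\ref{lem:path}). The rate then follows from $2ab\le a^2+b^2$ and one summation. Transition matrices, the network average and geometric series do not appear. For fixed problem data, the constant is of order $V^3T^2/\epsilon$ in the network parameters of Section~\ref{sec:problem}, against $V^6T^2/\epsilon^2$ in the proof in~\cite{ACC}.

For the constraint, Robinson's line-segment argument~\cite{Rob} replaces the use in~\cite{ACC} of Danskin's theorem, semicontinuity of maximizers and a normal cone formula. We also close a gap. Inequality~(8) of~\cite{ACC} applies the projection inequality for the small ball to an optimizer that may lie outside the ball. Lemma~\ref{lem:ball} supplies a valid substitute.

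We prove all three parts of the theorem, subject to three corrections of the printed statement. The weight matrices must have positive diagonals, as is standard~\cite{NOOT}. The constant $G_0$ in the radius of the ball must be small enough, and we give an explicit value that works for every problem and every initialization. Finally, a stray factor in the feasibility bound must be removed.

\subsection{Organization}
Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:algo} recalls the algorithm, and Section~\ref{sec:analysis} contains the whole proof. Section~\ref{sec:examples} shows by examples that the three corrections are needed.

\subsection{Notation}
We write $[V]=\{1,\dots,V\}$ and $a_+=\max\{a,0\}$. Norms and distances are Euclidean. The projection $p=P_C(v)$ of a point $v$ onto a nonempty closed convex set $C$ satisfies
\begin{equation}\label{eq:proj}
\ip{v-p}{c-p}\le0,\quad\text{and hence}\quad\norm{p-c}\le\norm{v-c},\qquad\text{for all }c\in C.
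\end{equation}
A subgradient of $h\colon\X\to\R$ at $x$ is a vector $\zeta$ with $h(x')\ge h(x)+\ip{\zeta}{x'-x}$ for all $x'\in\X$.

\section{Problem statement}\label{sec:problem}

There are $V$ nodes. At time $k\ge1$, node $i$ gives weight $a_{ij}^k\ge0$ to the estimate of node $j$. Let $A^k=(a_{ij}^k)$.

\begin{assumption}[Network]\label{as:graph}
There are $\epsilon\in(0,1)$ and an integer $T\ge1$ such that, for every $k\ge1$:
\begin{enumerate}
\item[(G1)] all rows and columns of $A^k$ sum to $1$;
\item[(G2)] the nonzero entries of $A^k$ are at least $\epsilon$, and the diagonal entries are nonzero;
\item[(G3)] the pairs $(i,j)$ with $a_{ij}^s>0$ for some $s\in\{k,\dots,k+T-1\}$ form a strongly connected graph on $[V]$.
\end{enumerate}
\end{assumption}

The nodes have to solve
\begin{equation}\label{eq:sip}
\min_{x\in\X}\ F(x):=\sum_{i=1}^VF_i(x)\qquad\text{subject to}\qquad f(x,u)\le0\ \text{ for all }u\in\U,
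\end{equation}
where only node $i$ knows $F_i$. The set $\X\subset\R^n$ is compact and convex, with nonempty interior and diameter $R$, and $\U\subset\R^m$ is compact. Each $F_i\colon\X\to\R$ is convex and has a subgradient $\zeta_{i,x}$ at every $x\in\X$. The function $f\colon\X\times\U\to\R$ is continuous, and each $f(\cdot,u)$ is convex and continuously differentiable. Put
\[
g(x):=\max_{u\in\U}f(x,u),\qquad\F:=\{x\in\X:g(x)\le0\}.
\]
Then $g$ is convex and continuous, so the feasible set $\F$ is convex and compact.

\begin{assumption}[Problem data]\label{as:data}
There are $x^\circ\in\X$ and constants $F_\X$, $G_\X$ such that:
\begin{enumerate}
\item[(A1)] $\sigma:=-g(x^\circ)>0$;
\item[(A2)] $\norm{\zeta_{i,x}}\le F_\X$ for all $i\in[V]$ and $x\in\X$;
\item[(A3)] $\norm{\nabla_xf(x,u)}\le G_\X$ for all $x\in\X$ and $u\in\U$.
\end{enumerate}
\end{assumption}

By (A2), each $F_i$ is $F_\X$-Lipschitz. We fix an optimizer $x^*$ of~\eqref{eq:sip}.

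\section{Distributed alternating gradient descent}

\subsection{The algorithm}\label{sec:algo}
Given a number of rounds $K\ge2$ and a parameter $G_0>0$, set $\K:=\{\lfloor K/2\rfloor,\dots,K\}$ and
\[
t_k:=\frac R{\sqrt k},\qquad\eta_k:=\frac1{\sqrt k},\qquad\rho:=RF_\X+\frac1{G_0},\qquad r_k:=t_kF_\X+\frac{\eta_k}{G_0}=\frac\rho{\sqrt k}.
\]

\begin{algo}[{\cite[Algorithm~1]{ACC}}]\label{alg}
Node $i$ starts from $x_i^1\in\X$ and does the following for $k=1,\dots,K$.
\begin{enumerate}
\item[1.] \emph{Averaging.} Set $y_i^k=\sum_ja_{ij}^kx_j^k$.
\item[2.] \emph{Outer descent.} Set $z_i^k=P_\X\bigl(y_i^k-t_k\zeta_{i,y_i^k}\bigr)$ and $\B_i^k=\{x\in\X:\norm{x-z_i^k}\le r_k\}$.
\item[3.] \emph{Inner loop.} Start from $w=z_i^k$. While $g(w)>\eta_{k+1}$, choose $u\in\U$ with $f(w,u)=g(w)$ and set
\[
d=\nabla_xf(w,u),\qquad v=w-\frac{g(w)}{\norm d^2}\,d,\qquad w\leftarrow P_{\B_i^k}(v).
\]
On exit, set $x_i^{k+1}=w$.
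\end{enumerate}
The output is $\bar x_i^K=\sum_{k\in\K}t_kx_i^{k+1}\big/\sum_{k\in\K}t_k$.
\end{algo}

From~\eqref{eq:proj}, the inclusion $x_i^{k+1}\in\B_i^k$ and the exit test, we read off
\begin{equation}\label{eq:basic}
\norm{z_i^k-y_i^k}\le t_kF_\X\le r_k,\qquad\norm{x_i^{k+1}-y_i^k}\le2r_k,\qquad g(x_i^{k+1})\le\eta_{k+1}.
\end{equation}
The purpose of $G_0$ is to make the ball reach $\F$. We call $G_0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\dist(x,\F)\le\frac{g(x)_+}{G_0}\ \text{ for all }x\in\X,\qquad\dist(x_i^1,\F)\le\frac1{G_0}\ \text{ for all }i\in[V].
\end{equation}
Admissibility is used only to show that the inner loops stop. Section~\ref{sec:G0} compares it with the choice of $G_0$ in~\cite{ACC}.

\subsection{Convergence analysis of Algorithm~\ref{alg}}\label{sec:analysis}
Assumptions~\ref{as:graph} and~\ref{as:data} are in force throughout. We treat a single node first, then the network, and finish with Theorem~\ref{thm:main}. The first lemma is the error bound of~\cite{Rob}. It shows that admissibility places no restriction on the problem.

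\begin{lemma}[Strict feasibility gives an admissible parameter]\label{lem:slater}
Every positive $G_0\le\min\{1,\sigma\}/R$ is admissible, whatever the initial points.
\end{lemma}

\begin{proof}
Let $g(x)>0$ and $\lambda=g(x)/(g(x)+\sigma)$. By convexity $(1-\lambda)x+\lambda x^\circ\in\F$, so $\dist(x,\F)\le\lambda R\le Rg(x)/\sigma\le g(x)/G_0$. Also $\dist(x_i^1,\F)\le R\le1/G_0$.
\end{proof}

The ball $\B_i^k$ need not contain $x^*$, so we need a version of~\eqref{eq:proj} for points outside it.

\begin{lemma}[Projection onto the ball]\label{lem:ball}
Let $z,\nu\in\X$, $r>0$ and $\B=\{x\in\X:\norm{x-z}\le r\}$. Then $\norm{P_\B(v)-\nu}\le\max\{\norm{v-\nu},\norm{z-\nu}\}$ for every $v\in\R^n$.
\end{lemma}

\begin{proof}
Let $p=P_\B(v)$ and suppose that $\norm{p-\nu}>\norm{z-\nu}$. Then
\[
\ip{p-z}{\nu-p}=\ip{\nu-z}{\nu-p}-\norm{\nu-p}^2<0.
\]
So for small $\lambda>0$ the point $c=p+\lambda(\nu-p)\in\X$ is closer to $z$ than $p$ is, and lies in $\B$. Now~\eqref{eq:proj} gives $\ip{v-p}{\nu-p}\le0$, whence $\norm{p-\nu}\le\norm{v-\nu}$.
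\end{proof}

Polyak's estimate~\cite{Pol} now yields both facts that we need about the inner loop.

\begin{proposition}[The inner loop]\label{prop:inner}
Consider node $i$ in round $k$.
\begin{enumerate}
\item[(i)] If $\B_i^k$ meets $\F$, the inner loop stops after at most $2G_\X^2\rho^2$ iterations.
\item[(ii)] If the inner loop stops, then $\norm{x_i^{k+1}-x^*}\le\norm{z_i^k-x^*}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\nu\in\F$. In each iteration $\ip d{w-\nu}\ge f(w,u)-f(\nu,u)\ge g(w)>\eta_{k+1}$. Hence $d\ne0$, and expanding the square gives
\begin{equation}\label{eq:polyak}
\norm{v-\nu}^2\le\norm{w-\nu}^2-\frac{g(w)^2}{\norm d^2}\le\norm{w-\nu}^2-\frac{\eta_{k+1}^2}{G_\X^2}.
\end{equation}

(i) Take $\nu\in\B_i^k\cap\F$. Initially $\norm{w-\nu}^2\le r_k^2$. By~\eqref{eq:polyak} and~\eqref{eq:proj}, each iteration lowers this quantity by at least $\eta_{k+1}^2/G_\X^2$. So there are at most $G_\X^2r_k^2/\eta_{k+1}^2=G_\X^2\rho^2(k+1)/k\le2G_\X^2\rho^2$ iterations.

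(ii) Take $\nu=x^*$. The inequality $\norm{w-x^*}\le\norm{z_i^k-x^*}$ holds initially. By~\eqref{eq:polyak} and Lemma~\ref{lem:ball}, each iteration preserves it.
\end{proof}

We turn to the network, and suppose that the $K$ rounds have been completed. For bookkeeping, freeze the iterates afterwards by setting $y_j^k=x_j^{k+1}=x_j^{K+1}$ for $k>K$. Define
\[
E_k:=\sum_j\norm{x_j^k-x^*}^2,\qquad D_k:=\sum_{j,l}a_{jl}^k\norm{y_j^k-x_l^k}^2+\sum_j\norm{y_j^k-x_j^{k+1}}^2,
\]
and let $\bar D_k:=(D_k+\dots+D_{k+T-1})/T$. Note that $E_k\le VR^2$ for all $k$, and $D_k\le VR^2$ for $k>K$. The next lemma is the usual subgradient inequality with $D_k$ retained.

\begin{lemma}[Descent in one round]\label{lem:energy}
For $k\le K$,
\[
2t_k\sum_j\bigl(F_j(y_j^k)-F_j(x^*)\bigr)\le E_k-E_{k+1}-D_k+5Vr_k^2.
\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:inner}(ii), \eqref{eq:proj} and the definition of a subgradient,
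\begin{align*}
\norm{x_j^{k+1}-x^*}^2&\le\norm{y_j^k-t_k\zeta_{j,y_j^k}-x^*}^2\\
&\le\norm{y_j^k-x^*}^2-2t_k\bigl(F_j(y_j^k)-F_j(x^*)\bigr)+r_k^2.
\end{align*}
Since $y_j^k$ is the mean of the points $x_l^k$ with weights $a_{jl}^k$,
\[
\norm{y_j^k-x^*}^2=\sum_la_{jl}^k\norm{x_l^k-x^*}^2-\sum_la_{jl}^k\norm{y_j^k-x_l^k}^2.
\]
Substitute this, add the bound $\norm{y_j^k-x_j^{k+1}}^2\le4r_k^2$ from~\eqref{eq:basic}, and sum over $j$ using $\sum_ja_{jl}^k=1$.
\end{proof}

The retained terms control the disagreement. This does not depend on the update rules, so the frozen iterates cause no difficulty.

\begin{lemma}[Disagreement along a path]\label{lem:path}
For all $i,j\in[V]$ and $k\ge1$,
\[
\norm{x_i^{k+1}-y_j^k}^2\le\frac{2VT^2}\epsilon\,\bar D_k.
\]
\end{lemma}

\begin{proof}
Form an undirected graph whose vertices are the iterates, regarded as distinct symbols. For $k\le s<k+T$ and $h\in[V]$, join $y_h^s$ to $x_h^{s+1}$ and to every $x_l^s$ with $a_{hl}^s>0$. Each edge has its own term in $D_k+\dots+D_{k+T-1}$, with coefficient at least $\epsilon$. So the squared Euclidean lengths of the edges sum to at most $T\bar D_k/\epsilon$.

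Since $a_{hh}^s>0$, the vertices of node $h$ form a chain $x_h^k,y_h^k,x_h^{k+1},\dots,x_h^{k+T}$. By (G3) these $V$ chains are linked into a connected graph. Take a simple path from $x_i^{k+1}$ to $y_j^k$. It has at most $2VT$ edges, because every edge contains one of the $VT$ vertices $y_h^s$. The triangle and Cauchy--Schwarz inequalities along this path give the claim.
\end{proof}

We can now prove~\cite[Theorem~12]{ACC} in its corrected form.

\begin{theorem}[Termination, optimality and feasibility]\label{thm:main}
Let Assumptions~\ref{as:graph} and~\ref{as:data} hold, and let $G_0$ be admissible, for example $G_0=\min\{1,\sigma\}/R$. Then Algorithm~\ref{alg} has the following properties at every node $i$.
\begin{enumerate}
\item[(a)] Every inner loop stops after at most $2G_\X^2\bigl(RF_\X+1/G_0\bigr)^2$ iterations.
\item[(b)] $\displaystyle F(\bar x_i^K)-F(x^*)\le\Bigl(TVR+\frac{14\,V^3T^2\rho^2}{\epsilon R}\Bigr)\frac1{\sqrt K}$.
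\item[(c)] $\displaystyle\max_{u\in\U}f(\bar x_i^K,u)\le\sqrt{2/K}$.
\end{enumerate}
Moreover, (b) and (c) hold for every $G_0>0$ for which the algorithm terminates.
\end{theorem}

\begin{proof}
(a) Suppose that the rounds before round $k$ have been completed. By~\eqref{eq:basic} and~\eqref{eq:adm}, every $x_j^k$ is within distance $\eta_k/G_0$ of $\F$. As $\F$ is convex, so is $y_i^k$. Hence $\dist(z_i^k,\F)\le t_kF_\X+\eta_k/G_0=r_k$, and Proposition~\ref{prop:inner}(i) applies. The claim follows by induction on $k$.

(b) Let $k\le K$. Each $F_j$ is $F_\X$-Lipschitz and $t_kF_\X\le r_k$. So Lemma~\ref{lem:path} and $2ab\le a^2+b^2$ give
\[
2t_k\sum_j\bigl(F_j(x_i^{k+1})-F_j(y_j^k)\bigr)\le2Vr_k\sqrt{\frac{2VT^2}\epsilon\bar D_k}\le\bar D_k+\frac{2V^3T^2}\epsilon r_k^2.
\]
Adding Lemma~\ref{lem:energy}, we obtain
\begin{equation}\label{eq:key}
2t_k\bigl(F(x_i^{k+1})-F(x^*)\bigr)\le(E_k-E_{k+1})+(\bar D_k-D_k)+\frac{7V^3T^2\rho^2}{\epsilon k}.
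\end{equation}
Sum over $k\in\K$, and write $k_0=\lfloor K/2\rfloor$. The first bracket sums to at most $E_{k_0}\le VR^2$. Each $D_s$ has total weight at most $1$ in $\sum_{k\in\K}\bar D_k$, so the second bracket sums to at most $\sum_{s=K+1}^{K+T-1}D_s\le(T-1)VR^2$. Finally, $\sum_{k\in\K}1/k\le1/k_0+(K-k_0)/(k_0+1)\le2$. By convexity of $F$,
\[
\Bigl(2\sum_{k\in\K}t_k\Bigr)\bigl(F(\bar x_i^K)-F(x^*)\bigr)\le TVR^2+\frac{14V^3T^2\rho^2}\epsilon.
\]
This proves (b), since $2\sum_{k\in\K}t_k\ge Kt_K=R\sqrt K$.

(c) For $k\in\K$ we have $g(x_i^{k+1})\le\eta_{k+1}\le\sqrt{2/K}$, and $g$ is convex.

Admissibility was used only in (a), which gives the last assertion.
\end{proof}

\section{Examples}\label{sec:examples}

Theorem~\ref{thm:main} departs from the printed statement of~\cite[Theorem~12]{ACC} in the three places named in the introduction. We show that the printed statement fails in each of them. Nothing in this section is used in the proof above.

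\subsection{Positive diagonal weights}
Assumption~1 of~\cite{ACC} does not mention $a_{ii}^k>0$, although the bound on matrix products quoted there fails for permutation matrices. Part (b) fails as well. Take $V=3$, $\X=[0,1]$, $f(x,u)=x-1$ and $G_0=1$, so that the inner loop is never entered. Let $F_1(x)=3x$ and $F_2(x)=F_3(x)=-2x$, so that $x^*=1$. Let $A^k$ alternate between the matrix of a $3$-cycle and its inverse. Every hypothesis other than the positive diagonal holds, with $T=1$.

Start all nodes at $0$. Then $x_1^1=x_1^2=0$. If $x_1^k=0$, this value passes in round $k$ to a node $j\ne1$, which produces $x_j^{k+1}\le2t_k\le3t_{k+1}$. That value returns to node~$1$ in the next round, so $x_1^{k+2}=0$. Thus $F(\bar x_1^K)-F(x^*)=1$ for every $K$.

\subsection{The parameter $G_0$}\label{sec:G0}
In~\cite[Lemma~5]{ACC}, $G_0$ is an unspecified positive lower bound for $\norm{\nabla_xf(x,u)}$ over the pairs with $f(x,u)=g(x)=0$. The values in Lemma~\ref{lem:slater} are bounds of this kind, because for such a pair
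\[
\sigma\le f(x,u)-f(x^\circ,u)\le\ip{\nabla_xf(x,u)}{x-x^\circ}\le R\,\norm{\nabla_xf(x,u)}.
\]
However, part (a) does not hold for every such bound. Take $V=1$, $F_1=0$, $F_\X=0$ and $G_0=1$, so that $r_1=1$. In both cases below, all gradients of $f$ have norm at least $1$.
\begin{itemize}
\item Let $\X=[-4,4]^2$, $\U=\{-1,1\}$, $f\bigl((\xi_1,\xi_2),u\bigr)=\xi_1/4+u\xi_2$ and $x_1^1=(4,0)$. Then $g(x_1^1)=\eta_1$, but $g\ge3/4>\eta_2$ on $\B_1^1$.
\item Let $\X=[-4,4]$, $f(x,u)=x$ and $x_1^1=4$. The first condition in~\eqref{eq:adm} holds, but $g\ge3$ on $\B_1^1$.
\end{itemize}
In either case the first inner loop never stops.

\begin{remark}[Admissibility covers the setting of the original proof]
The proof of~\cite[Lemma~7]{ACC} uses two stronger properties: $G_0$ bounds from below the norms of \emph{all} subgradients of $g\colon\X\to\R$ on $\{g=0\}$, and $g(x_i^1)\le\eta_1$. These imply~\eqref{eq:adm}. Indeed, let $g(x)>0$ and $p=P_\F(x)$, so that $p$ minimizes $\ip{p-x}{\cdot}$ on $\F$. By (A1) there is a Lagrange multiplier $\lambda\ge0$ with $\lambda g(p)=0$ such that $p$ minimizes $\ip{p-x}{\cdot}+\lambda g$ on $\X$. Comparing $p$ with $x$ gives $\lambda g(x)\ge\norm{x-p}^2$. Hence $\lambda>0$, $g(p)=0$, and $(x-p)/\lambda$ is a subgradient of $g$ at $p$. Therefore $g(x)\ge G_0\norm{x-p}$. This is the first condition in~\eqref{eq:adm}, and the second follows from it since $g(x_i^1)\le1$.
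\end{remark}

\subsection{The feasibility constant}
The bound printed in~\cite{ACC} for part (c) is $cR/\sqrt K$, with $c=2\ln2/(2-\sqrt2)\approx2.37$. The factor $R$ cancels in the computation given there, which leads to $c/\sqrt K$. Our bound $\sqrt{2/K}$ is smaller than this, and it is smaller than the printed bound whenever $R\ge0.6$.

No bound proportional to $R$ can hold. Take $V=1$, $F_1=0$, $F_\X=0$, $\X=[-R/2,R/2]$, $f(x,u)=2x/R$, $G_0=1/R$ and $x_1^1=R\eta_{K+1}/2$. The iterate never moves, so the violation is $1/\sqrt{K+1}$ however small $R$ is.

\section{Conclusion}

The guarantees for distributed alternating gradient descent rest on two facts. The inner loop stops quickly and does not increase the distance to an optimizer. The decrease produced by averaging absorbs the error caused by disagreement. A separate estimate of the disagreement at each time, such as~\cite[Lemma~11]{ACC}, is neither needed nor derived. The proof of the optimality rate uses the inner loop only through Proposition~\ref{prop:inner}(ii) and the bound $\norm{x_i^{k+1}-z_i^k}\le r_k$. It therefore applies unchanged to any other feasibility routine in $\X$ with these two properties.

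\end{document}
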